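# Finite-size noise removes spurious states before memories in a lightly loaded Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Hebbian network of $N$ binary neurons storing $P\ge2$ independent unbiased random patterns, in the ordered phase $\beta>1$. We prove that, in the mean-field free energy, every state can reach a memory by climbing at most half of the barrier between two memories. This holds for all $P$ and all $\beta>1$, and the best constant tends to $1/4$ at low temperature. At small load $P/N$, these barriers govern the Metropolis dynamics up to arbitrarily small errors in the exponents. From any initial state, the network finds a memory in at most the square root of the time for which it then keeps it. For every sufficiently weak stimulus, at a load small enough for that stimulus, we also obtain system size resonance from arbitrary initial states. In a window of sizes, a large network both follows the stimulus and retains the pattern when the stimulus is removed.

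## 1. Introduction

A moderate amount of noise can help a bistable system to follow a weak signal [1]. In a system of coupled units, the noise acting on the order parameter is set by the number of units, so the same effect appears as a function of size. This is system size resonance (SSR) [2]. De la Casa, Korutcheva, Parrondo and de la Rubia [3] observed it in a Hopfield network [4] with two patterns, using simulations and a two-state approximation. They proposed finite-size noise as a source of the flexibility that an adaptive memory needs, and they expected the effect to persist in richer models.

With more patterns a new obstacle appears. At low temperature the network has spurious states: mixtures of patterns [5,6] and, at positive load, spin-glass states [7]. Noise that is just strong enough to switch between memories is of little use if a spurious state traps the network for longer. Knowing that spurious states lie higher than memories does not exclude this, because escape times also depend on the saddles.

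Barriers around the memories were established at small load in [8,9], and the concentration of the Gibbs measure near them in [10]. For fixed $P$, sharp transition times were obtained near the critical temperature [11], and in terms of given saddles under assumptions on the landscape [12]. We know of no earlier bound that compares the depth of all spurious states with that of the memories.

Here we prove such a bound for independent unbiased patterns, without classifying the critical points. Our starting point is the separation, used in [3], of the neurons into those on which two patterns agree and those on which they differ. This separation lets us eliminate the patterns one at a time. We then transfer the bound to the finite network at small load, and deduce SSR for weak stimuli.

## 2. Model

The neurons are $\sigma_i=\pm1$, $1\le i\le N$. The pattern entries $\xi_i^\mu$, $1\le\mu\le P$, are independent uniform signs. We write $\xi_i=(\xi_i^1,\dots,\xi_i^P)$ and define the overlap vector $m(\sigma)=N^{-1}\sum_i\sigma_i\xi_i$. With Hebbian couplings, the Hamiltonian is, up to a constant,

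$$
H_b(\sigma)=-N\left(\tfrac12|m(\sigma)|^2+b\cdot m(\sigma)\right). \tag{1}
$$

The stimulus is $b=he_\mu$ when pattern $\mu$ is shown with intensity $h\le1$, and $b=0$ when nothing is shown. Let $\pi_b\propto e^{-\beta H_b}$ be the Gibbs measure.

Each neuron flips at rate $\min\{1,e^{-\beta\,(\text{change of }H_b)}\}$, and $m(t)$ denotes the overlap at time $t$. During the $k$-th *presentation* $[(k-1)T,kT)$, with $T\ge1$, the stimulus is a fixed vector $b_k\in\{0,he_1,\dots,he_P\}$. The sequence $(b_k)$ is arbitrary. The size will enter through

$$
\tau=\frac{\log T}{\beta N}. \tag{2}
$$

For $\beta>1$, let $m_*$ be the positive solution of $m_*=\tanh\beta m_*$. The *memories* are the $2P$ points of $\mathcal M=\{\pm m_*e_\mu\}$. Given a tolerance $\delta$, the network *recalls* $y\in\mathcal M$ during an interval if $|m(t)-y|\le\delta$ for all but a fraction $\delta$ of that interval.

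## 3. Equilibrium states

Put $\varphi(x)=\beta^{-1}\log\cosh\beta x$ and $\Delta=\varphi(m_*)-m_*^2/2$. With $\zeta$ uniform on $\{\pm1\}^P$, define

$$
U(x)=\tfrac12x^2-\varphi(x)+\Delta,\qquad F(z)=\mathbb E\,U(\zeta\cdot z). \tag{3}
$$

Thus $U$ is the Curie–Weiss double well, with zeros $\pm m_*$ and barrier $\Delta$. The function $F$ is the mean-field free energy of [5], normalized to vanish on $\mathcal M$. It is invariant under permutations and sign changes of the coordinates. In this section we also allow $\beta=\infty$, with $\varphi(x)=|x|$, $m_*=1$ and $\Delta=1/2$.

For finite $\beta$, the derivative $U''\le1$ increases with $|x|$. Hence
$$\frac{U(x)}{(x-m_*)^2}=\int_0^1(1-\lambda)\,U''\big(m_*+\lambda(x-m_*)\big)\,d\lambda$$
increases on $x\ge0$. This gives the following bounds, which also hold at $\beta=\infty$:

$$
\frac{\Delta}{m_*^2}(|x|-m_*)^2\le U(x)\le\tfrac12(|x|-m_*)^2,\qquad F(z)\le\tfrac12|z-y|^2\quad(y\in\mathcal M). \tag{4}
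$$

Let $\Phi(z,z')$ be the infimum of $\max F$ over continuous paths from $z$ to $z'$. The memory barrier and the greatest depth of a spurious state are

$$
\Gamma=\Phi(m_*e_1,m_*e_2),\qquad D=\sup_{z\in\mathbb R^P}\Big[\min_{y\in\mathcal M}\Phi(z,y)-F(z)\Big].
$$

Both depend on $P$ and $\beta$.

We have $\Phi(y,y')=\Gamma$ for all distinct memories. If $y'\ne-y$, this follows from symmetry. For opposite memories, concatenation gives $\Phi\le\Gamma$. Conversely, a path from $m_*e_1$ to $-m_*e_1$ meets the hyperplane $z_1=z_2$, and reflecting its initial part gives a path to $m_*e_2$.

**Theorem 1.** *For every $1<\beta\le\infty$ and every $P\ge2$,*
$$D\le\Delta/8,\qquad \Delta/4\le\Gamma\le\Delta/2.$$
*In particular, $D\le\Gamma/2$.*

The proof rests on a one-dimensional inequality.

**Lemma 1.** *Let $R$ be a bounded symmetric random variable and $g(x)=\mathbb E\,U(x+R)$. If $0\le v\le x\le u$, then $g(x)\le\max\{g(u),g(v)\}+\Delta/4$.*

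*Proof.* It suffices to treat finite $\beta$ and pass to the limit. For $s,\ell\ge0$, the symmetry of $R$ and $\varphi''$ gives

$$
\mathbb E\varphi'(s+\ell+R)-\mathbb E\varphi'(s+R)=\tfrac12\,\mathbb E\left[\int_{R+s}^{R+s+\ell}\varphi''+\int_{R-s-\ell}^{R-s}\varphi''\right]\le\tfrac12\int_{-\ell}^{\ell}\varphi''=\varphi'(\ell).
$$

The inequality holds because the two intervals do not overlap and $\varphi''$ decreases with $|x|$. Therefore $g'(s)-g'(s+\ell)\le-U'(\ell)$.

Now write $x=\lambda v+(1-\lambda)u$. Then

$$
\begin{aligned}
g(x)-\lambda g(v)-(1-\lambda)g(u)&=\lambda(1-\lambda)\int_0^{u-v}\big[g'(x-(1-\lambda)\ell)-g'(x+\lambda\ell)\big]\,d\ell\\
&\le\lambda(1-\lambda)\,[\Delta-U(u-v)]\le\Delta/4.\qquad\square
\end{aligned}
$$

*Proof of Theorem 1.* Set $u=z_1+z_2$, $v=z_1-z_2$ and $R=\sum_{\mu\ge3}\zeta_\mu z_\mu$. Separating the cases $\zeta_1=\zeta_2$ and $\zeta_1\ne\zeta_2$ gives

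$$
F(z)=\tfrac12g(u)+\tfrac12g(v). \tag{5}
$$

This is the separation into common and distinct bits of [3], with the other patterns absorbed into $g$.

Suppose that $z$ has at least two nonzero coordinates. By symmetry we may take $z_1\ge z_2>0$, so that $0\le v<u$. Keep fixed whichever of $u,v$ has the smaller value of $g$, and move the other linearly until the two coincide. By (5) and Lemma 1, $F\le F(z)+\Delta/8$ along the way. At the end, $z_2=0$ and the free energy is $\min\{g(u),g(v)\}\le F(z)$.

We call this move a *merge*. It removes a nonzero coordinate and ends no higher than it began, so the climbs of successive merges do not accumulate. After at most $P-1$ merges we are on a coordinate axis. There $F=U$, and we descend to a memory. Thus $D\le\Delta/8$.

The segment from $m_*e_1$ to $m_*e_2$ has $R=0$ and $u=m_*$. On it $F=U(v)/2\le\Delta/2$.

Finally, every path between these two memories crosses $z_1=s$, where $s=m_*/2$. For any real $r$,
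$$\tfrac12\left[(|r+s|-m_*)^2+(|r-s|-m_*)^2\right]\ge s^2.$$
Indeed, the left side is $s^2+r^2$ for $|r|\le s$, and $s^2+(|r|-2s)^2$ otherwise. Conditioning on $r=\sum_{\mu\ge2}\zeta_\mu z_\mu$ and using (4), we get $F\ge\Delta/4$ at the crossing. $\square$

At zero temperature we can find the best constant.

**Theorem 2.** *For $\beta=\infty$ and every $P\ge2$, we have $D\le\Gamma/4$. Equality holds for $P=3$, where $D=1/24$ and $\Gamma=1/6$. Moreover, $\sup_P D/\Gamma=1/4+O(1/\beta)$ as $\beta\to\infty$.*

*Proof.* Let $\beta=\infty$, so that $F(z)=\frac12|z|^2-\mathbb E|\zeta\cdot z|+\frac12$. We show that $D=0$ for $P=2$, that $D\le1/24$ for $P=3$, and that $D\le1/32$ for $P\ge4$. The last bound suffices for $P\ge4$, since $\Gamma\ge1/8$.

*Local minima.* We use induction on the number $k$ of nonzero coordinates, the case $k\le1$ being clear. Since $F$ is coercive and semialgebraic, we can reach a local minimum within the coordinate subspace of $z$ without exceeding $F(z)$. We may therefore assume that $z$ is such a minimum, with $z_1\ge\dots\ge z_k>0$.

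No value of $\zeta\cdot z$ vanishes, since a zero would give $F$ a concave kink. Hence $F$ is smooth near $z$, and

$$
z_\mu=\mathbb E[\zeta_\mu\operatorname{sign}(\zeta\cdot z)]=\mathbb P\Big(\Big|\sum_{\nu\ne\mu}\zeta_\nu z_\nu\Big|<z_\mu\Big),\qquad F(z)=\tfrac12(1-|z|^2).
$$

The event is invariant under $\zeta\mapsto-\zeta$, so $z_\mu$ is a multiple of $2^{2-k}$. Also, $\sum_\mu z_\mu\le\mathbb E|\zeta_1+\dots+\zeta_k|$. It follows that $z_k\le1/2$ for $k=2,3$, that $z_k\le3/8$ for $k=4,5$, and that $z_k\le5/16$ for $k\ge6$. Only three possibilities remain:

- $k=3$ and $z=(\frac12,\frac12,\frac12)$;
- $k=5$ and $z=(\frac38,\dots,\frac38)$;
- $k\ge4$ and $z_k\le5/16$.

In the third case, merge the last two coordinates. Here $g'(u)=g'(v)=0$, $u-v=2z_k$, and $g(x)-x^2/2$ is concave. Hence $g\le\max\{g(u),g(v)\}+z_k^2/2$ on $[v,u]$. The climb is at most $z_k^2/4<1/32$, and the induction hypothesis applies at the endpoint.

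*The two mixtures.* Let $\mathcal Z$ be the convex set of vectors $\mathbb E[f(\zeta)\zeta]$ with $|f|\le1$. For $w\in\mathcal Z$ we have $\mathbb E|\zeta\cdot w|\ge|w|^2$, so $F(w)\le\frac12(1-|w|^2)$. The climb along the segment from either mixture $z$ to $w\in\mathcal Z$ is therefore at most

$$
\frac{(|z|^2-z\cdot w)^2}{2|z-w|^2}.
$$

For $P\ge4$, take $w=(\frac34,\frac14,\frac14,\frac14,0,\dots)$, which comes from $f=\operatorname{sign}(2\zeta_1+\zeta_2+\zeta_3+\zeta_4)$. The bound is $1/32$ for the three-mixture and $27/896<1/32$ for the five-mixture. The norm increases along the segment from $w$ to $e_1$, so $F\le1/8\le F(z)$ there.

For $P=3$, take $w=e_1$. The bound is $1/24$. The three-mixture has $F=1/8$, so passing through it also gives $\Gamma\le1/6$.

*Equality for $P=3$.* On the boundary of the cone $|z_\mu|>\sum_{\nu\ne\mu}|z_\nu|$, we have $\mathbb E|\zeta\cdot z|=|z_\mu|$ and $|z|^2\ge3z_\mu^2/2$. Hence $F\ge1/6$ there. This boundary separates $\pm e_\mu$ from the three-mixture and from the other memories. Thus $\Gamma\ge1/6$ and $D\ge1/24$.

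*Large $\beta$.* The free energies at $\beta$ and at $\infty$ differ by at most $\beta^{-1}\log2$ everywhere. Both are at most $\beta^{-1}\log2$ on the segment from $m_*e_\mu$ to $e_\mu$. So $D$ and $\Gamma$ change by $O(1/\beta)$, uniformly in $P$. $\square$

From now on $1<\beta<\infty$, and constants $C$ depend only on $\beta$. The function $\sqrt w\tanh\beta\sqrt w$ is concave, so Jensen's inequality gives $z\cdot\nabla F(z)\ge|z|^2-|z|\tanh\beta|z|$. Hence radial projection onto the ball $|z|\le m_*$ does not increase $F$, and the supremum defining $D$ can be restricted to this ball.

We also need a uniform lower bound on $F$ away from the memories; compare [10].

**Lemma 2.** *For each $\delta>0$ there is $\omega(\delta)>0$, independent of $P$, such that $F(z)\ge\omega(\delta)$ whenever $\operatorname{dist}(z,\mathcal M)\ge\delta$.*

*Proof.* Suppose that $F(z)\to0$ along a sequence in which $P$ may vary, and put $X=\zeta\cdot z$. By (4), $|X|\to m_*$ in $L^2$, so $|z|\to m_*$. By Khintchine's inequality all moments of $X$ stay bounded, and hence $\operatorname{Var}X^2\to0$. But
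$$\operatorname{Var}X^2=2\Big(|z|^4-\sum_\mu z_\mu^4\Big)\ge2|z|^2\Big(|z|^2-\max_\mu z_\mu^2\Big).$$
Therefore $\operatorname{dist}(z,\mathcal M)\to0$. $\square$

Finally, a weak stimulus lowers the greatest depth of the landscape by an amount that is uniform in $P$.

**Lemma 3.** *Let $G(z)=F(z)-hz_1$ and $y=m_*e_1$. There is $a=a(\beta)>0$ with the following property, for all sufficiently small $h>0$ and all $P\ge2$. Every $z$ with $|z|\le4$ is joined to $y$ by a path on which $G\le G(z)+\Gamma-3ah^2$.*

*Proof.* Put $\chi=1/U''(m_*)>0$. We first show that, for some $c_1=c_1(\beta)>0$,

$$
\partial_1^2F(z)=\mathbb E\,U''(\zeta\cdot z)\le1/\chi-c_1F(z)\qquad(|z|\le m_*). \tag{6}
$$

Write $U''(x)=q(x^2)$. Then $q'(x^2)=\beta^2x^{-1}\tanh(\beta x)\operatorname{sech}^2(\beta x)$ is positive and has negative derivative for $x>0$. So the tangent to $q$ at $m_*^2$ exceeds $q(x^2)$ by an amount that vanishes only at $|x|=m_*$. This amount is quadratic both there and at infinity, and hence is at least $c_1U(x)$. Taking expectations proves (6).

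We claim that, for a constant $\gamma=\gamma(\beta)\in(0,1)$, every memory $y'$ is joined to $y$ by a path on which

$$
G\le G(y')+\Gamma-\tfrac12(1+\gamma)\chi h^2+h^3. \tag{7}
$$

*From $y'=\pm m_*e_\mu$, $\mu\ne1$.* Here $G(y')=0$. Take a path to $y$ with $F\le\Gamma+h^3$. By projection and reflection, we may assume that $|z|\le m_*$ and $z_1\ge0$ on it. Replace $z_1$ by $\max\{z_1,\chi h\}$, and join $y'$ to the new starting point by a segment, on which $G\le Ch^2$. Each point of the original path is of one of three kinds.

- If $F\le\Gamma/2$, the new point has $G\le\Gamma/2+Ch$.
- If $z_1\ge\chi h$, the point is unchanged and $G\le\Gamma+h^3-\chi h^2$.
- Otherwise, (6) and the boundedness of $U'''$ give $\partial_1^2F\le(1-\gamma)/\chi$ as the first coordinate ranges over $[0,\chi h]$. Since $\partial_1F=0$ at $z_1=0$, the replacement raises $F$ by at most $(1-\gamma)\chi h^2/2$. The stimulus term contributes $-\chi h^2$.

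In each case (7) holds.

*From $y'=-y$.* Here $G(y')=hm_*$. Take a path to $m_*e_2$ in the ball $|z|\le m_*$, with $F\le\Gamma+h^3$. Where $F\le\Gamma/2$, we have $G\le\Gamma/2+h$. Elsewhere, (4) gives $\Gamma/2<\frac12|z+y|^2\le m_*+z_1$, so $G\le G(y')+\Gamma+h^3-h\Gamma/2$. Continuing along the preceding path proves (7).

*From a general point.* Taylor expansion of $U$ at $\pm m_*$ gives $F(z)\ge|z-y'|^2/(2\chi)-C|z-y'|^3$. Hence there is $\delta_0=\delta_0(\beta)\le\sqrt\Delta/2$ such that
$$G(z)\ge G(y')-\chi h^2/2-Ch^3\qquad\text{for }|z-y'|\le\delta_0.$$
From such a point, go straight to $y'$, climbing at most $\Gamma/2+Ch$, and then use (7). The total climb is at most $\Gamma-\gamma\chi h^2/2+Ch^3$.

Every other $z$ has $F(z)\ge\omega(\delta_0)$. By Theorem 1, it is joined to $y$, through a memory, by a path with
$$F\le F(z)+\max\{\Delta/8,\ \Gamma-\omega(\delta_0)+h^3\}.$$
This path stays in a fixed ball, on which $G-F=O(h)$. The lemma follows with $a=\gamma\chi/12$. $\square$

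## 4. Results

We now return to the finite network. Fix $1<\beta<\infty$ and $0<\delta\le\sqrt\Delta/2$. By (4) and Theorem 1, $\delta\le m_*/2$ and $\delta^2\le\Gamma$.

We say that a statement holds *at small load* if there are $\alpha,c,N_0>0$ such that, for $N\ge N_0$ and $2\le P\le\alpha N$, it holds for a set of patterns of probability at least $1-e^{-cN}$. Within such a statement, *with high probability* means with probability at least $1-e^{-cN}$ over the dynamics. The constants may depend on $\beta$, $\delta$ and the parameter $\varepsilon$ or $h$ below, but on nothing else.

**Theorem 3 (no stimulus).** *Let $0<\varepsilon<\Delta/16$ and $b=0$. At small load:*

*(a) If $D+\varepsilon\le\tau\le\Gamma-\varepsilon$, then from every initial configuration the network recalls a single memory during $[0,T]$, with high probability.*

*(b) If $\tau\le D-\varepsilon$ and $\delta^2\le\varepsilon$, there is an initial configuration from which, with high probability, $m(t)$ stays farther than $\delta$ from $\mathcal M$ throughout $[0,T]$.*

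*(c) The worst-case total variation mixing time, at threshold $1/4$, lies between $e^{\beta N(\Gamma-\varepsilon)}$ and $e^{\beta N(\Gamma+\varepsilon)}$.*

Thus, on the exponential scale, $e^{\beta ND}$ is the worst-case time needed to find a memory, and $e^{\beta N\Gamma}$ is the time for which it is kept. By Theorem 1, the first is at most the square root of the second.

**Theorem 4 (weak stimulus).** *There are $a,A,h_0>0$, depending only on $\beta$ and $\delta$, such that the following holds at small load for each $0<h\le h_0$. For every stimulus sequence, every initial configuration and each $k\ge1$, with high probability:*

*(a) If $\tau\ge\Gamma-2ah^2$ and $b_k=he_\mu$, the network recalls $m_*e_\mu$ during presentation $k$.*

*(b) If in addition $\tau\le\Gamma-ah^2$ and $b_{k+1}=0$, it recalls $m_*e_\mu$ during presentation $k+1$ as well.*

*(c) If $D+Ah\le\tau\le\Gamma-Ah$, it recalls one and the same memory during presentations $k$ and $k+1$, whatever is shown. If $k=1$ and the network starts from $\pi_{b_1}$, the lower bound on $\tau$ is not needed.*

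To prove these theorems we compare $\pi_b$ with a mixture of product measures. This Hubbard–Stratonovich decomposition was used for functional inequalities in [13], and on a grid for sampling in [14]. The passage from path heights to spectral bounds follows the idea of [15].

**Control of the disorder.** Fix a small $\eta>0$. We write $X\lesssim Y$ if $X\le e^{C\eta N}Y$ for large $N$, with $C=C(\beta)$. Let $B$ be the ball of radius $10$ in $\mathbb R^P$. Choose an $\eta$-net $\mathcal N\subset B$ with at most $(21/\eta)^P$ points. For small $\alpha$, this number is at most $e^{\eta^2N/400}$.

If $\psi$ is 1-Lipschitz, the bounded differences inequality, applied to the $NP$ pattern entries, gives

$$
\mathbb P\Big(\Big|N^{-1}\sum_i\psi(\xi_i\cdot z)-\mathbb E\,\psi(\zeta\cdot z)\Big|>r\Big)\le2e^{-Nr^2/(2|z|^2)}.
$$

Apply this first with $\psi(x)=|x|$ and $r=1/2$, on a $1/4$-net of the unit sphere with at most $9^P$ points. We obtain $N^{-1}\sum_i|\xi_i\cdot z|\le2|z|$ for all $z$, and hence $|m(\sigma)|\le2$ for all $\sigma$. In particular, the empirical free energy
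$$F^N(z)=\tfrac12|z|^2-N^{-1}\sum_i\varphi(\xi_i\cdot z)+\Delta$$
is 12-Lipschitz on $B$, as is $F$. Applying the inequality with $\psi=\varphi$ and $r=\eta$ on $\mathcal N$ now gives $\sup_B|F^N-F|\le C\eta$.

These events fail with exponentially small probability, and we assume them from now on.

**Product measures.** Let $\nu_z(\sigma)\propto e^{\beta Nz\cdot m(\sigma)}$, which is a product measure. Completing the square gives

$$
\pi_b(\sigma)\,e^{-\beta N|z-b-m(\sigma)|^2/2}=Z^{-1}e^{-\beta N(F^N(z)-b\cdot z)}\,\nu_z(\sigma), \tag{8}
$$

with $Z$ independent of $z$ and $\sigma$. Let $F_b(z)$ be $F(z)-b\cdot z$ minus its minimum value, so that $F_0=F$. Then

$$
e^{-\beta NF_b(z)}\nu_z(\sigma)\lesssim\pi_b(\sigma)\quad(z\in B),\qquad\quad \pi_b(\sigma)\lesssim e^{-\beta NF_b(z)}\nu_z(\sigma)\quad(|z-b-m(\sigma)|\le\eta). \tag{9}
$$

Indeed, (8) gives both inequalities up to a common normalizing factor. Sum the first over $\sigma$, with $z$ a minimizer of $F_b$. Sum the second over $\sigma$, with $z$ the net point nearest to $m(\sigma)+b$. The two sums show that this factor lies between $e^{-C\eta N}$ and $e^{C\eta N}$.

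The second summation also gives, for any set $S$,

$$
\pi_0(m\in S)\lesssim e^{-\beta N\inf_SF}. \tag{10}
$$

**Functional inequalities.** The Dirichlet form of the dynamics is
$$\mathcal E_b(f)=\sum_{\{\sigma,\sigma'\}}\min\{\pi_b(\sigma),\pi_b(\sigma')\}\,(f(\sigma)-f(\sigma'))^2,$$
where the sum runs over the edges of the cube. By tensorization of the variance, $\operatorname{Var}_{\nu_z}f$ is at most the same sum with $\nu_z$ in place of $\pi_b$. Hence (9) gives

$$
\operatorname{Var}_{\nu_z}f\lesssim e^{\beta NF_b(z)}\mathcal E_b(f). \tag{11}
$$

Suppose that $z$ and $z'$ are joined by a path in $B$ on which $F_b\le L$. Replace the path by a chain whose intermediate points are distinct net points within $\eta$ of it, with steps of length at most $3\eta$. Since $\nu_{w'}\le e^{4\beta N|w-w'|}\nu_w$, each step $w\to w'$ satisfies
$$(\nu_{w'}f-\nu_wf)^2\le\nu_{w'}\big((f-\nu_wf)^2\big)\lesssim\operatorname{Var}_{\nu_w}f.$$
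There are at most $|\mathcal N|+1\lesssim1$ steps, so

$$
(\nu_zf-\nu_{z'}f)^2\lesssim e^{\beta NL}\mathcal E_b(f). \tag{12}
$$

By (9), $\pi_b(f^2)\lesssim\sum_ze^{-\beta NF_b(z)}\nu_z(f^2)$, where the sum runs over net points with $|z|\le4$. For any reference point $y$,
$$\nu_z(f^2)\le\operatorname{Var}_{\nu_z}f+2(\nu_zf-\nu_yf)^2+2(\nu_yf)^2.$$
The paths used next climb by less than $1$. They stay in $B$, because $|F(z)-|z|^2/2|\le|z|+1/2$.

First take $b=0$, and choose for each $z$ a memory $y$ with $\Phi(z,y)\le F(z)+D$. By (9), $|\nu_yf|\lesssim\pi_0|f|$. Equations (11) and (12) then give

$$
\pi_0(f^2)\lesssim e^{\beta ND}\mathcal E_0(f)+(\pi_0|f|)^2. \tag{13}
$$

Next use the same memory $y$ for all $z$, and replace $f$ by $f-\nu_yf$. Theorem 1 for $b=0$, and Lemma 3 for $b=he_\mu$, give

$$
\operatorname{Var}_{\pi_0}f\lesssim e^{\beta N\Gamma}\mathcal E_0(f),\qquad \operatorname{Var}_{\pi_b}f\lesssim e^{\beta N(\Gamma-3ah^2)}\mathcal E_b(f)\quad(b=he_\mu). \tag{14}
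$$

**Consequences for trajectories.** Under a constant stimulus, let $f_t$ be the density of the law at time $t$ with respect to $\pi_b$. Then $\frac{d}{dt}\pi_b(f_t^2)=-2\mathcal E_b(f_t)$, and $\pi_b(f_0^2)\le e^{CN}$ for every initial law. For $b=0$ and $\eta$ small compared with $\varepsilon$, (13) and Gronwall's inequality give

$$
\pi_0(f_t^2)\lesssim1\qquad\text{for all }t\ge t_0:=e^{\beta N(D+\varepsilon/2)}. \tag{15}
$$

In the same way, (14) brings the law within $e^{-N}$ of $\pi_b$ in total variation once $t$ exceeds $N^2$ times the corresponding constant.

In equilibrium, the flux into a set of configurations is at most $N$ times the probability of that set. By (10) and the Cauchy–Schwarz inequality, for $b=0$, $t\ge1$ and any initial density $f$,

$$
\mathbb P\big(F(m(s))\ge L\text{ for some }s\le t\big)^2\lesssim\pi_0(f^2)\,t\,e^{-\beta NL}. \tag{16}
$$

A flip moves $m$ by $2\sqrt P/N\le\eta$. Outside the event in (16), the polygonal interpolation of $m$ is therefore a path on which $F\le L+C\eta$. If this level is below $\Gamma$, the trajectory cannot come within $\delta$ of two different memories. Otherwise, adding the two end segments, on which $F\le\delta^2/2$ by (4), would join these memories below $\Gamma$.

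*Proof of Theorem 3.* Take $\eta$ small compared with $\varepsilon$ and $\omega(\delta)$.

(a) The interval $[0,t_0]$ is an exponentially small fraction of $[0,T]$. For each $t\ge t_0$, equations (10) and (15), Lemma 2 and Cauchy–Schwarz give
$$\mathbb P\big(\operatorname{dist}(m(t),\mathcal M)>\delta\big)\lesssim e^{-\beta N\omega(\delta)/2}.$$
By Markov's inequality, with high probability the network is within $\delta$ of $\mathcal M$ for all but a fraction $\delta$ of $[0,T]$, counting only times after $t_0$. Now apply (16) from time $t_0$, with $L=\Gamma-\varepsilon/2$. With high probability, only one memory is approached during $[t_0,T]$.

(b) Here $D\ge\varepsilon$, since $\tau\ge0$. Choose $|z|\le m_*$ with $\min_y\Phi(z,y)\ge F(z)+D-\varepsilon/8$, and start from $\nu_z$. By (9), the initial density satisfies $\pi_0(f^2)\lesssim e^{\beta NF(z)}$. By (16), with high probability $F(m(t))$ stays below $L=F(z)+D-\varepsilon/2$ up to time $T$.

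We must also join $z$ to the initial overlap $m=m(0)$. By Markov's inequality and a union bound, with high probability $\nu_{z'}(\sigma)/\nu_z(\sigma)\le e^{2\eta N}$ for every $z'\in\mathcal N$, where $\sigma$ is the initial configuration. By (8), this means
$$F^N(z')\le F^N(z)+\tfrac12|z'-m|^2-\tfrac12|z-m|^2+C\eta.$$
Taking $z'$ close to the segment from $z$ to $m$ shows that $F\le F(z)+C\eta\le L$ on that segment.

If the trajectory came within $\delta$ of a memory $y$, the last segment would have $F\le\delta^2/2\le L$. We would get $\Phi(z,y)\le L+C\eta$, contrary to the choice of $z$. Some deterministic initial configuration does at least as well as the average under $\nu_z$.

(c) The upper bound follows from (14). For the lower bound, choose the memory whose $\delta$-neighbourhood has the greatest Gibbs weight. This weight is at least $1/(4P)$ by (10), and at most $1/2$ by the symmetry $\sigma\mapsto-\sigma$. Start from $\pi_0$ conditioned on this neighbourhood, so that $f_0\le4P\lesssim1$. The estimates of part (a) now apply from time zero. At time $e^{\beta N(\Gamma-\varepsilon)}$ the network is in the same neighbourhood with high probability, so its distance from equilibrium exceeds $1/4$. $\square$

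*Proof of Theorem 4.* Take $a$ from Lemma 3. Choose $h_0$ small in terms of $\beta$ and $\delta$, and then $\eta$ small compared with $ah^2$.

(a) Let $b=he_\mu$ and $y=m_*e_\mu$. By (14), after an exponentially small fraction of the presentation, the law is within $e^{-N}$ of $\pi_b$. By Markov's inequality, it remains to show that $\pi_b(|m-y|>\delta)$ is exponentially small.

We have $\pi_b=\pi_0\,e^{\beta Nhm_\mu}/\pi_0(e^{\beta Nhm_\mu})$. Since $\nu_y(m_\mu)=m_*$, equation (9) and Jensen's inequality show that the denominator is $\gtrsim e^{\beta Nhm_*}$.

Configurations farther than $\delta$ from $\mathcal M$ contribute $\lesssim e^{\beta N(h-\omega(\delta))}\le1$ to the numerator. Configurations within $\delta$ of a memory other than $y$ have $m_\mu\le m_*/2$, and contribute at most $e^{\beta Nhm_*/2}$. Hence $\pi_b(|m-y|>\delta)\lesssim e^{-\beta Nhm_*/2}$.

(b) Up to an error $e^{-N}$, presentation $k+1$ starts from $\pi_b$. With high probability it therefore starts within $\delta$ of $y$, and its initial density with respect to $\pi_0$ is at most $e^{2\beta hN}$.

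Put $\varepsilon=ah^2$. Since $D\le\Gamma/2$ and $h$ is small, we have $D+\varepsilon\le\tau\le\Gamma-\varepsilon$ and $t_0\le e^{5\beta N\Gamma/8}$. By (16), with high probability $F(m)$ stays below $7\Gamma/8$ during the first $t_0$ units of time. After that, the proof of Theorem 3(a) applies. The whole interpolated trajectory stays below $\Gamma$, so the recalled memory is $y$.

(c) For every stimulus, $e^{-2\beta hN}\le\pi_b/\pi_0\le e^{2\beta hN}$. Hence (10), (13) and (16) hold for $\pi_b$ and its dynamics, with $\eta+h$ in place of $\eta$. The proof of Theorem 3(a) then applies to presentation $k$ with $\varepsilon=Ah$, provided $A$ is large and $h_0$ is small.

At the end of that presentation, the density has squared $L^2$ norm at most $e^{ChN}$ with respect to $\pi_{b_k}$. After enlarging $C$, the same is true with respect to $\pi_{b_{k+1}}$. This norm does not increase under a constant stimulus, so the same estimates hold throughout presentation $k+1$. From time $(k-1)T+t_0$ to time $(k+1)T$, the trajectory stays below $\Gamma$ and approaches only one memory.

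If the initial law is $\pi_{b_1}$, the waiting time $t_0$ is unnecessary. $\square$

**The resonance.** Fix $P$ and a weak stimulus, and let $T$ be large. Very small networks respond little even in equilibrium. Indeed, the symmetry of $\pi_0$ gives

$$
\pi_{he_\mu}(m_\mu)=\frac{\pi_0\big(m_\mu\sinh\beta Nhm_\mu\big)}{\pi_0\big(\cosh\beta Nhm_\mu\big)}\le\tanh\beta Nh.
$$

Once $N$ is large enough for Theorem 4 to apply, the network follows every stimulus, with overlap close to $m_*$. It does so up to a size slightly above

$$
N_*=\frac{\log T}{\beta\Gamma}.
$$

Just above $N_*$ lies the window of Theorem 4(b), in which the network also retains the last pattern through a blank presentation. Beyond $(1+O(h))N_*$, it stops following the stimulus in the sense of Theorem 4(c).

Since $D\le\Gamma/2$, the network still finds a true memory from every initial state up to at least $(2-O(h))N_*$. By Theorem 2, this range extends to nearly $4N_*$ at low temperature.

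## 5. Conclusions

In a Hopfield network with independent unbiased patterns, spurious states are at most half as deep as memories, at every temperature of the ordered phase and for any number of patterns. At small load they therefore cannot spoil system size resonance. The network becomes too large to follow a weak stimulus well before it becomes too large to escape from them. This confirms the expectation of [3] for this class of networks, with up to a small linear number of patterns and from arbitrary initial states.

Some questions remain open. We have not proved that $D\le\Gamma/4$ at every temperature, although Theorem 2 suggests it. We have not made the admissible load explicit, and our asymptotic estimates do not cover the small sizes simulated in [3].

Nor do our results cover correlated patterns, such as the pairs at Hamming distance greater than $1/2$ studied there. Orthogonality alone cannot replace independence. If four orthogonal patterns satisfy $\xi^4_i=\xi^1_i\xi^2_i\xi^3_i$, then $(\xi^1+\xi^2+\xi^3-\xi^4)/2$ is a spurious ground state.

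## References

[1] L. Gammaitoni, P. Hänggi, P. Jung and F. Marchesoni, Rev. Mod. Phys. **70** (1998) 223.

[2] A. Pikovsky, A. Zaikin and M. A. de la Casa, Phys. Rev. Lett. **88** (2002) 050601.

[3] M. A. de la Casa, E. Korutcheva, J. M. R. Parrondo and F. J. de la Rubia, *System size resonance in an attractor neural network*, arXiv:cond-mat/0503374.

[4] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79** (1982) 2554.

[5] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **32** (1985) 1007.

[6] V. Gayrard, *Mixed memories in Hopfield networks*, arXiv:2504.04879.

[7] D. J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. (N.Y.) **173** (1987) 30.

[8] C. M. Newman, Neural Networks **1** (1988) 223.

[9] A. Bovier and V. Gayrard, *The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution*, arXiv:cond-mat/9507111.

[10] A. Bovier, V. Gayrard and P. Picco, J. Stat. Phys. **79** (1995) 395.

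[11] M. an der Heiden, *Metastability of Markov chains and in the Hopfield model*, doctoral thesis, Technische Universität Berlin.

[12] M. Shkolnikov, *Metastability in the generalized Hopfield model with finitely many patterns*, arXiv:0903.3050.

[13] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276** (2019) 2582.

[14] F. Koehler, H. Lee and A. Risteski, *Sampling approximately low-rank Ising models: MCMC meets variational methods*, arXiv:2202.08907.

[15] R. Holley and D. Stroock, Commun. Math. Phys. **115** (1988) 553.
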